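# The Price of Linear Estimation in the Rasch Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan, Chiang, and Studer bound the optimal estimation error in the probit Rasch model by the exact error of the linear minimum mean-squared error (L-MMSE) estimator. This paper shows how far their bound can be improved when the item difficulties are known. For abilities of variance $\sigma^2$ and $Q$ Gaussian difficulties of variance $\tau^2$, we determine the L-MMSE error up to constant factors. It has the optimal order if and only if $\tau^2>1+\sigma^2$. Below this threshold, it has order $Q^{-\alpha}(\log Q)^{(\alpha-3)/2}$ with an explicit $\alpha<1$, and it exceeds the optimal error by a power of $Q$. If the difficulties are confined to a bounded interval, then even the best test gives error $\exp(-\Theta(\log Q/\log\log Q))$. The same holds for polynomial estimators of every fixed degree, although the optimal error decays as a power of $Q$.

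## 1. Introduction

This paper proves lower bounds, together with matching constructions, for linear and polynomial ability estimators in the Rasch model. A user with ability $a\sim\mathcal N(0,\sigma^2)$ answers $Q$ items with known difficulties $\mathbf d=(d_1,\dots,d_Q)$. Given $a$, the responses $y_i\in\{-1,+1\}$ are independent, with

$$p(y_i=1\mid a)=\Phi(a-d_i).$$

Here $\Phi$ is the standard normal distribution function, and we write $\phi$ for its density.

Lan et al. (2018a, Cor. 4) gave an exact formula for the mean-squared error (MSE) of the best affine estimator of $a$. They proposed it as an upper bound on the MSE of the optimal, posterior mean (PM) estimator. In experiments with standard normal difficulties, they found the bound tight for short tests and at low signal-to-noise ratio.

For *unknown* difficulties, they showed that the linear estimator retains a residual error as the data grow. For *known* difficulties, their formula involves the inverse of a $Q\times Q$ matrix of bivariate normal probabilities. It does not reveal how fast the error decays, or whether optimal weighting of calibrated items can keep pace with the PM estimator.

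### 1.1. Contributions

We answer both questions. First, for Gaussian difficulties, we find the exact order of the L-MMSE error for all variances, including logarithmic factors. This locates the threshold at which the bound of Lan et al. stops being tight up to a constant. Second, for bounded difficulties, we show that the error of the best linear estimator on the best test decays more slowly than every power of $Q$, and we find the sharp constant in its exponent. Third, we show that adding products of up to $D$ responses changes at most that constant, for every fixed $D$.

## 2. Rasch Model and Polynomial Estimators

### 2.1. Estimators

Let $\mathrm{MSE}_D(\mathbf d)$ be the minimum of $\mathbb E(a-F(\mathbf y))^2$ over polynomials $F$ of degree at most $D$, whose coefficients may depend on $\mathbf d$ and $\sigma$. This is the low-degree MMSE of Schramm & Wein (2022). The quantity computed by Lan et al. is $\mathrm{MSE}_1(\mathbf d)$. We write $\mathrm{MSE}_{\rm PM}(\mathbf d)$ for the error of $\mathbb E[a\mid\mathbf y]$.

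The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the fixed model parameters. Rates refer to $Q\to\infty$.

### 2.2. Analytical Performance Guarantees

The closest results are the formulas of Lan et al. (2018a;b). For one-bit measurements with zero thresholds, Fesl et al. (2023) and Ding et al. (2024) study when the L-MMSE and PM estimators coincide. In test theory, Birnbaum (1968) derived score weights that are optimal at one given ability, whereas our weights must serve the entire population. To our knowledge, the rates studied here have not been determined before.

A related effect is known in econometrics. The inverse-density estimator of Lewbel (1997), which we use above the threshold, loses its parametric rate when the regressor has thin tails relative to the noise (Khan & Tamer, 2010). Ji et al. (2026) compute rates for its trimmed version under regularly varying tails. These works treat the noise law as unknown or analyze a particular weighting. Our lower bounds cover every weighting in a fully known model.

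Several of our tools are classical. We reduce linear estimation to a noisy version of quadrature in Hermite spaces (Irrgeher et al., 2015; Karvonen et al., 2021). We then use the Gaussian kernel expansions of Zhu et al. (1998) and Steinwart et al. (2006). Our exponent is a ratio of two geometric decay rates, as in the analytic continuation results of Demanet & Townsend (2019) and Grabovsky & Hovsepyan (2020).

For polynomial estimators, we prove a transcendence measure in the spirit of Coman & Poletsky (2007). Its proof combines Robinson's asymptotic fields (Lightstone & Robinson, 1975) with the classical argument that $\Phi$ is not elementary (Rosenlicht, 1972).

## 3. Main Results

Set

$$r=\frac{\sigma^2}{1+\sigma^2},\qquad t_i=\frac{d_i}{\sqrt{1+\sigma^2}},\qquad \bar v(t)=\Phi(t)\Phi(-t),\qquad J(t)=\frac{\phi(t)^2}{\bar v(t)}.$$

Let $v(t)=\mathbb E[\Phi(a-d)\Phi(d-a)]$, where $d=t\sqrt{1+\sigma^2}$. Let $h_k$ be the Hermite polynomials that are orthonormal under $\phi$. For a function $P=\sum_kp_kh_k$ and a signed measure $\epsilon$, write $\epsilon(P)=\int P\,d\epsilon$ and define

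$$\|P\|_s^2=\sum_{k\ge0}(k+1)^sr^{-k}p_k^2,\qquad \mathcal E(\epsilon)=\sum_{k\ge0}\frac{r^k}{k+1}\,\epsilon(h_k)^2 .$$

Our analysis starts from the following nonasymptotic result, which is proved in Appendix A.

**Theorem 1.** *For every $\mathbf d\in\mathbb R^Q$,*

$$\mathrm{MSE}_1(\mathbf d)=\min_{\boldsymbol\mu\in\mathbb R^Q}\Big\{\sigma^2\,\mathcal E\Big(\sum_i\mu_i\delta_{t_i}-\phi\,dt\Big)+(1+\sigma^2)\sum_i\mu_i^2\frac{v(t_i)}{\phi(t_i)^2}\Big\}.\tag{1}$$

*Furthermore, every $P$ with $0<\|P\|_1<\infty$ gives the lower bound*

$$\mathrm{MSE}_1(\mathbf d)\ge\frac{\big(\int P\phi\big)^2}{\sigma^{-2}\|P\|_1^2+\sum_iJ(t_i)P(t_i)^2}.\tag{2}$$

Choosing score weights is thus a quadrature problem with the item difficulties as nodes. A smooth function that is small at the nodes but has a large Gaussian integral obstructs every choice of weights.

For comparison, we need a routine bound on the optimal error. It comes from a monotone transform of the unweighted sum score; see Appendix B.

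**Proposition 2.** *Consider either of two settings:*

- *the $d_i$ are i.i.d. $\mathcal N(0,\tau^2)$, the error is averaged over $\mathbf d$, and $V=1+\tau^2$;*
- *the $d_i$ are arbitrary in a fixed interval $[-B,B]$, and $V=1$.*

*Then $\mathrm{MSE}_{\rm PM}\asymp Q^{-1}$ if $\sigma^2<V$, and $\mathrm{MSE}_{\rm PM}\le Q^{-V/\sigma^2+o(1)}$ otherwise.*

### 3.1. First Case: Gaussian Item Difficulties

Let the $d_i$ be i.i.d. $\mathcal N(0,\tau^2)$, independent of $a$ and revealed to the estimator. Put $\lambda=(1+\sigma^2)/\tau^2$, and define $q\in(0,r)$, $\eta$, and $\alpha$ by

$$q+\frac1q=r+\frac1r+\lambda\Big(\frac1r-r\Big),\qquad \eta=\frac{r-q}{1-rq},\qquad \alpha=\frac{\log\eta}{\log q}.\tag{3}$$

The next two results are proved in Appendix C.

**Theorem 3.** *For all $\sigma,\tau>0$,*

$$\mathbb E_{\mathbf d}\,\mathrm{MSE}_1(\mathbf d)\asymp
\begin{cases}
Q^{-1}, & \tau^2>1+\sigma^2,\\
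Q^{-1}\log\log Q, & \tau^2=1+\sigma^2,\\
Q^{-\alpha}(\log Q)^{(\alpha-3)/2}, & \tau^2<1+\sigma^2.
\end{cases}$$

*For each $\delta>0$, the same two-sided bounds hold for $\mathrm{MSE}_1(\mathbf d)$ itself with probability at least $1-\delta$, with constants that also depend on $\delta$.*

**Corollary 4.** *The ratio $\mathbb E_{\mathbf d}\mathrm{MSE}_1/\mathbb E_{\mathbf d}\mathrm{MSE}_{\rm PM}$ is bounded in $Q$ if and only if $\tau^2>1+\sigma^2$. At the threshold, it has order $\log\log Q$. Below the threshold, it grows at least as a power of $Q$, because*

$$0<\alpha<\min\Big\{1,\frac{1+\tau^2}{\sigma^2}\Big\}.$$

**Remark 1.** The known-item experiments of Lan et al. use $\tau^2=1$, which lies below the threshold for every $\sigma>0$. In that setting, their bound can be improved by a power of the test length at every signal-to-noise ratio.

### 3.2. Second Case: Bounded Item Difficulties

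We now let the test designer choose the difficulties freely within a bounded range. The following result is proved in Appendix D.

**Theorem 5.** *For all fixed $\sigma,B>0$,*

$$\inf_{\mathbf d\in[-B,B]^Q}\mathrm{MSE}_1(\mathbf d)=\exp\Big(-\big(\log(1+\sigma^{-2})+o(1)\big)\frac{\log Q}{\log\log Q}\Big).$$

For $\sigma\le1$, Proposition 2 now shows that the L-MMSE bound is too large by a factor $Q^{1-o(1)}$ on *every* such test.

A natural way to tighten the bound is to add products of responses as regressors. The MSE then still has an exact formula, in terms of Gaussian integrals of fixed dimension. The next result, proved in Appendix E, limits what this can achieve.

**Theorem 6.** *For every $D\ge1$ and $\sigma>0$, there is a constant $C$ such that, for all $Q\ge3$, $1\le B\le\sqrt{\log Q}$, and $\mathbf d\in[-B,B]^Q$,*

$$\mathrm{MSE}_D(\mathbf d)\ge\exp\Big(-\frac{C\log Q}{\log(eB^{-2}\log Q)}\Big).$$

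*Together with Theorem 5, this gives $\inf_{\mathbf d\in[-B,B]^Q}\mathrm{MSE}_D(\mathbf d)=\exp(-\Theta(\log Q/\log\log Q))$ for fixed $B$ and $D$.*

**Remark 2.** Gaussian difficulties lie in $[-B,B]$, with $B=2\tau\sqrt{\log Q}$, with probability at least $1-2/Q$. For $\tau\le1/2$, Theorem 6 therefore gives $\mathbb E_{\mathbf d}\mathrm{MSE}_D\gtrsim Q^{-C/\log(e/(4\tau^2))}$. This exponent tends to zero with $\tau$. Hence every fixed degree loses a power of $Q$ on sufficiently narrow Gaussian item banks as well.

## 4. Numerical Results

Table 1 evaluates (3) for standard normal difficulties. These are values of the proved exponents; no simulation is involved.

**Table 1.** Exponents of decay in $Q$ for $\tau^2=1$.

| $\sigma^2$ | 0.1 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|
| L-MMSE (Theorem 3) | 0.97 | 0.81 | 0.64 | 0.44 | 0.12 |
| PM, at least (Proposition 2) | 1 | 1 | 1 | 1 | 0.20 |

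The loss is small for small $\sigma^2$, which agrees with the experiments of Lan et al. It is already substantial when abilities and difficulties are both standard normal.

## 5. Conclusions

We have determined the convergence rate of the L-MMSE ability estimator for known Gaussian difficulties, and its best possible rate, on a logarithmic scale, for bounded difficulties. With Gaussian items, it has the optimal order exactly when the difficulties vary more than ability and response noise combined. With bounded items, no estimator of fixed degree achieves any power rate. Our proof does not give an explicit constant in Theorem 6, so it remains open how fast the degree must grow with $Q$ to match the PM estimator.

## A. Proof of Theorem 1

Let $x=a/\sigma$ and $\xi_i=(1+y_i)/2$. We may write $\xi_i=\mathbf 1\{z_i>t_i\}$, where $z_i=\sqrt r\,x+\sqrt{1-r}\,w_i$ and the $w_i$ are independent standard normal variables. The identities $\int_t^\infty h_{k+1}\phi=h_k(t)\phi(t)/\sqrt{k+1}$ and $\mathbb E[h_k(z_i)\mid x]=r^{k/2}h_k(x)$ give

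$$\mathbb E[\xi_i\mid x]-\Phi(-t_i)=\phi(t_i)\sum_{k\ge0}\frac{r^{(k+1)/2}}{\sqrt{k+1}}h_k(t_i)h_{k+1}(x).\tag{4}$$

The best affine estimator has mean zero, so it has the form

$$\hat a=\sqrt{1+\sigma^2}\sum_i\frac{\mu_i}{\phi(t_i)}\big(\xi_i-\Phi(-t_i)\big).$$

Since $a=\sigma h_1(x)$, equation (4) shows that $\mathbb E(a-\mathbb E[\hat a\mid x])^2$ is the first term in (1). By conditional independence, $\mathbb E\,\mathrm{Var}(\hat a\mid x)$ is the second term. This proves (1).

Conditioning on $x$ multiplies each nonconstant Hermite coefficient of $\xi_i$ by at most $\sqrt r$. Hence $v\ge(1-r)\bar v=\bar v/(1+\sigma^2)$, and the second term in (1) is at least $\sum_i\mu_i^2/J(t_i)$. With $\epsilon=\sum_i\mu_i\delta_{t_i}-\phi\,dt$, we have

$$\int P\phi=\sum_i\mu_iP(t_i)-\sum_kp_k\,\epsilon(h_k).$$

The series converges absolutely, because $\sum_kr^kh_k(t)^2<\infty$ for every $t$. Applying the Cauchy–Schwarz inequality to both sums together gives (2). ∎

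## B. Proof of Proposition 2

Each response has Fisher information at most $\sup J<\infty$. The van Trees inequality (Gill & Levit, 1995) therefore gives $\mathrm{MSE}_{\rm PM}\ge(\sigma^{-2}+Q\sup J)^{-1}$ for every $\mathbf d$.

For the upper bounds, let $S=Q^{-1}\sum_i\xi_i$ and $G(a)=\mathbb E[S\mid a]$. In the Gaussian setting, we average over $\mathbf d$, so that $G(a)=\Phi(a/\sqrt V)$. In the bounded setting, $G(a)=Q^{-1}\sum_i\Phi(a-d_i)$. In both settings, the quantities

$$\rho=G(a)(1-G(a))\qquad\text{and}\qquad g=\min_{|u-a|\le1}G'(u)$$

are of the form $\exp(-a^2/(2V)+O(1+|a|))$. For a suitable $C$, both $\rho/g^2$ and $1/\rho$ are thus at most $W=\exp(a^2/(2V)+C(1+|a|))$.

Given $a$, the variable $S$ is an average of independent Bernoulli variables. Its variance is at most $\rho/Q$, and its fourth central moment is at most $3\rho^2/Q^2+\rho/Q^3$.

Let $T=2\sigma\sqrt{\log Q}$, let $\hat a$ minimize $|G(\cdot)-S|$ over $[-T,T]$, and put $\Delta=\min\{|\hat a-a|,1\}$. For $|a|\le T$, monotonicity gives $g\Delta\le|G(\hat a)-G(a)|\le|S-G(a)|$. Hence

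$$\mathbb E[\Delta^2\mid a]\le\min\{1,W/Q\},\qquad \mathbb E[\Delta^4\mid a]\le4\min\{1,W/Q\}^2.$$

For these $a$, we also have $(\hat a-a)^2\le\Delta^2+4T^2\Delta^4$. The event $|a|>T$ contributes at most $4\mathbb E[a^2;|a|>T]=O(1/Q)$. Since $\mathbb EW^p<\infty$ for $0<p<V/\sigma^2$, we obtain

$$\mathbb E(\hat a-a)^2\lesssim Q^{-\min\{p,1\}}+Q^{-\min\{p,2\}}\log Q$$

for each such $p$. Choose $p>1$ if $\sigma^2<V$, and let $p$ approach $V/\sigma^2$ otherwise. ∎

## C. Proofs of Theorem 3 and Corollary 4

### C.1. Kernel Expansions

Put $b=r/(1-r^2)$. By Mehler's formula, the reproducing kernel of the norm $\|\cdot\|_0$ is

$$K(t,u)=\sum_kr^kh_k(t)h_k(u)=(1-r^2)^{-1/2}\exp\Big(btu-\frac{br}{2}(t^2+u^2)\Big).$$

Suppose that also $K(t,u)=\sum_ne_n(t)e_n(u)$. Then each kernel $K(t,u)-e_n(t)e_n(u)$ is positive semidefinite, which is equivalent to $\|e_n\|_0\le1$ (Aronszajn, 1950).

Let $\epsilon$ satisfy $\int e^{u^2/4}d|\epsilon|<\infty$. Since $\sqrt{K(u,u)}\lesssim e^{u^2/4}$, we can integrate both expansions term by term, which gives $\sum_kr^k\epsilon(h_k)h_k=\sum_n\epsilon(e_n)e_n$. If $\sum_n|\epsilon(e_n)|<\infty$, the right side converges in $\|\cdot\|_0$. Taking $\|\cdot\|_{-1}$ norms then yields

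$$\sqrt{\mathcal E(\epsilon)}\le\sum_n|\epsilon(e_n)|\,\|e_n\|_{-1}.\tag{5}$$

If $P$ is a polynomial times a decaying Gaussian, the relations $h_k'=\sqrt k\,h_{k-1}$ and $th_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$ give

$$\|P\|_1^2=\|P\|_0^2+r^{-1}\|P'\|_0^2,\qquad \|P'\|_{-1}+\|tP\|_{-1}\lesssim\|P\|_0.\tag{6}$$

We now choose an expansion adapted to the density $\nu$ of $t_i\sim\mathcal N(0,1/\lambda)$. Let $\omega^2=b(1/q-q)$, $\gamma=b(r-q)$, and $\kappa^4=(1-q^2)/(1-r^2)$, with $\omega,\kappa>0$. Define

$$\psi_n(t)=\kappa\,h_n(\omega t)e^{-\gamma t^2/2},\qquad e_n=q^{n/2}\psi_n.$$

Mehler's formula with parameter $q$ shows that $\sum_ne_n(t)e_n(u)=K(t,u)$. We need three properties of these functions.

*Norms.* The Hermite relations become

$$\omega t\psi_n=\sqrt{n+1}\,\psi_{n+1}+\sqrt n\,\psi_{n-1},\qquad \psi_n'+\gamma t\psi_n=\omega\sqrt n\,\psi_{n-1}.\tag{7}$$

Thus $e_n'$ is a combination of $e_{n-1}$ and $e_{n+1}$ with coefficients $O(\sqrt{n+1})$. Also, $\sqrt{n+1}\,e_{n+1}$ is a combination of $te_n$ and $e_n'$ with coefficients independent of $n$. By (6),

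$$\|e_n\|_1^2\lesssim n+1,\qquad \|e_n\|_{-1}^2\lesssim(n+1)^{-1}.\tag{8}$$

*Orthogonality.* The equation for $q$ in (3) says that $\omega^2=2\gamma+1+\lambda$. Therefore $\int\psi_m\psi_n\phi\nu=Z\delta_{mn}$ for a constant $Z>0$.

*Integrals.* For even $n$, the mean of $h_n$ under $\mathcal N(0,1+\theta)$ is $(\theta/2)^{n/2}\binom{n}{n/2}^{1/2}$. Hence $\beta_n=\int\psi_n\phi$ vanishes for odd $n$, while for even $n$,

$$\beta_n\asymp\theta^{n/2}(n+1)^{-1/4},\qquad \theta=\frac{\omega^2}{1+\gamma}-1=\frac{\gamma+\lambda}{\gamma+1}=\frac\eta q.\tag{9}$$

The last equality uses $1+\gamma=(1-rq)/(1-r^2)$. In particular, $\theta=1$ when $\lambda=1$. When $\lambda>1$, we have $q<\eta<1$, and so $0<\alpha<1$.

### C.2. Lower Bounds

Mills' ratio gives $\bar v(t)\asymp\phi(t)/(1+|t|)$, and hence $J(t)\asymp(1+|t|)\phi(t)$. We first show that every $P=\sum_{n\le N}u_n\psi_n$ satisfies

$$\int JP^2\nu\lesssim\sum_{n\le N}\sqrt{n+1}\,u_n^2.\tag{10}$$

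Let $\mathbf S$ be the positive semidefinite matrix with entries $Z^{-1}\int|t|\psi_m\psi_n\phi\nu$, for $m,n\le N$. By Bessel's inequality and (7),

$$|\mathbf S\mathbf u|^2\le Z^{-1}\int t^2P^2\phi\nu\le4\omega^{-2}\sum_n(n+1)u_n^2.$$

The matrix square root is operator monotone, so $\mathbf S\preceq2\omega^{-1}\mathrm{diag}(\sqrt{n+1})$. Together with orthogonality, this proves (10).

Let $X$ be the denominator in (2). Jensen's inequality gives $\mathbb E_{\mathbf d}\mathrm{MSE}_1\ge(\int P\phi)^2/\mathbb EX$. We choose $P$ according to $\lambda$.

For $\lambda<1$, take $P=1$. Then $\mathbb EX\lesssim Q$.

For $\lambda=1$, choose $N$ with $q^N\asymp1/Q$, and take $P=\sum_{n\le N,\ n\text{ even}}(n+1)^{-3/4}\psi_n$. By (9), $\int P\phi\asymp\log N$. By (8), $\|P\|_1\lesssim\sum_{n\le N}q^{-n/2}\lesssim\sqrt Q$. With (10), this gives $\mathbb EX\lesssim Q\log N$. The resulting lower bound has order $Q^{-1}\log\log Q$.

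For $\lambda>1$, choose an even $N$ with

$$q^N\asymp\frac{\sqrt{\log Q}}{Q},\qquad\text{so that}\qquad N\asymp\log Q,\tag{11}$$

and take $P=e_N$. Then $(\int P\phi)^2\asymp\eta^NN^{-1/2}$ and $\mathbb EX\lesssim N+Qq^N\sqrt N\lesssim N$. Since $\eta=q^\alpha$, the lower bound has order

$$\eta^NN^{-3/2}\asymp Q^{-\alpha}(\log Q)^{(\alpha-3)/2}.$$

### C.3. Upper Bounds

For a function $g$ with $\int g^2\bar v\nu<\infty$, consider the affine estimator

$$\hat a=\frac{\sqrt{1+\sigma^2}}{Q}\sum_ig(t_i)\big(\xi_i-\Phi(-t_i)\big).$$

Given $a$ alone, its summands are i.i.d. We compute their conditional mean from (4) and bound their conditional variance by the second moment. This gives

$$\mathbb E_{\mathbf d}\mathrm{MSE}_1\le\sigma^2\mathcal E(\epsilon)+\frac{1+\sigma^2}{Q}\int g^2\bar v\nu,\qquad \epsilon=(g\nu-1)\phi\,dt.\tag{12}$$

For $\lambda<1$, take $g=1/\nu$. Then $\epsilon=0$ and $\int\bar v/\nu<\infty$.

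For $\lambda=1$, we have $\nu=\phi$. Take $g=\mathbf 1\{|t|\le T\}/\phi$ with $T=\sqrt{2\log Q}$. Parseval's identity gives $\mathcal E(\epsilon)\le\int_{|t|>T}\phi\le2/Q$. The integral in (12) has order $\int_0^T(1+t)^{-1}dt\asymp\log\log Q$.

For $\lambda>1$, take $N$ as in (11). We construct a weight function that vanishes at zero and makes $\epsilon(e_n)=0$ for all $n<N$. Put $u_{-1}=0$ and define

$$\sqrt{n+1}\,u_{n+1}=\beta_n-\sqrt n\,u_{n-1},\qquad n=0,2,\dots,N-2.$$

Since $\theta>1$, equation (9) gives

$$|u_{n+1}|\le\sum_{m\le n}\frac{\beta_m}{\sqrt{m+1}}\lesssim\theta^{n/2}(n+1)^{-3/4}.$$

Let $H=\sum_{n<N,\ n\text{ odd}}u_n\psi_n$ and $g=\omega tH/Z$. By (7),

$$Zg=\sum_{n<N}\beta_n\psi_n+\sqrt N\,u_{N-1}\psi_N.$$

Orthogonality now gives $\epsilon(e_n)=0$ for $n<N$, and $|\epsilon(e_n)|\lesssim\eta^{n/2}n^{-1/4}$ for $n\ge N$. From (5) and (8), we get $\mathcal E(\epsilon)\lesssim\eta^NN^{-3/2}$.

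For the second term in (12), we use $\bar v\le\phi/|t|$ and the Cauchy–Schwarz inequality:

$$\int g^2\bar v\nu\lesssim\int|gH|\phi\nu\lesssim\big(\theta^{N/2}N^{-1/4}\big)\big(\theta^{N/2}N^{-3/4}\big)=\frac{\theta^N}{N}.$$

By (11), $\theta^N/(NQ)\asymp\eta^NN^{-3/2}$. Both terms in (12) thus match the lower bound.

Finally, Markov's inequality, applied to $\mathrm{MSE}_1(\mathbf d)$ and to $X$, gives the statement in probability. This proves Theorem 3. ∎

### C.4. Comparison with the PM Estimator

If $\tau^2\ge1+\sigma^2$, Proposition 2 gives $\mathbb E_{\mathbf d}\mathrm{MSE}_{\rm PM}\asymp1/Q$, and the claims follow from Theorem 3.

Now let $\lambda>1$. We have already shown that $0<\alpha<1$. Solving (3) for $r$ and $\lambda$ gives

$$r=\frac{q+\eta}{1+q\eta},\qquad \lambda=\frac{\eta(1-q^2)}{q(1-\eta^2)}.$$

With $A=\log(1/q)$, it follows that

$$1+\frac{1+\tau^2}{\sigma^2}=\frac{1+1/\lambda}{r}=\frac{1-q^2\eta^2}{\eta(1-q^2)}=\frac{\sinh((1+\alpha)A)}{\sinh A}>1+\alpha,$$

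since $\sinh(u)/u$ is strictly increasing for $u>0$. Together with Proposition 2, this proves Corollary 4. ∎

## D. Proof of Theorem 5

Expanding $e^{btu}$ in its power series gives another representation $K(t,u)=\sum_ne_n(t)e_n(u)$, now with

$$e_n(t)=(1-r^2)^{-1/4}\frac{b^{n/2}t^n}{\sqrt{n!}}e^{-brt^2/2}.$$

We have $e_n'=\sqrt{bn}\,e_{n-1}-r\sqrt{b(n+1)}\,e_{n+1}$, so (6) gives $\|e_n\|_1^2\lesssim n+1$. The integral $c_n=\int e_n\phi$ vanishes for odd $n$. For even $n$, the identity $1+br=(1-r^2)^{-1}$ gives

$$c_n^2=\sqrt{1-r^2}\;r^n\,2^{-n}\binom{n}{n/2}\asymp r^n(n+1)^{-1/2}.$$

*Lower bound.* Let $n$ be the smallest positive even integer with $n!\ge Q(bB^2)^n$. By Stirling's formula, $n\sim\log Q/\log\log Q$. Since $|t_i|\le B$ and $J$ is bounded, we have $\sum_iJ(t_i)e_n(t_i)^2\lesssim1$. Hence (2) gives $\mathrm{MSE}_1(\mathbf d)\gtrsim r^nn^{-3/2}$, uniformly in $\mathbf d$. This is the required bound, since $1/r=1+\sigma^{-2}$.

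*Upper bound.* Below, $C$ depends only on $B$ and $\sigma$ and may change from line to line. Let $s_1,\dots,s_{2n}$ be equally spaced from $-B'$ to $B'$, where $B'=B/\sqrt{1+\sigma^2}$. Let $\sum_k\ell_{jk}t^k$ be the Lagrange polynomial of the node $s_j$. Since $\prod_{i\ne j}|s_j-s_i|\ge(B'/e)^{2n-1}$, we have

$$\sum_k|\ell_{jk}|\le\prod_{i\ne j}\frac{1+|s_i|}{|s_j-s_i|}\le C^n.$$

Define the weights

$$W_j=(1-r^2)^{1/4}e^{brs_j^2/2}\sum_{k<n}\ell_{jk}\,b^{-k/2}\sqrt{k!}\,c_k.$$

Then $\sum_j|W_j|\le C^n\sqrt{n!}$. By Lagrange interpolation, $\sum_jW_je_k(s_j)$ equals $c_k$ for $k<n$ and vanishes for $n\le k<2n$. For $\epsilon=\sum_jW_j\delta_{s_j}-\phi\,dt$, inequality (5) and the bound $\|e_k\|_{-1}\le1$ give

$$\sqrt{\mathcal E(\epsilon)}\le\sum_{k\ge n}|c_k|+C^n\sqrt{n!}\sum_{k\ge2n}\frac{C^k}{\sqrt{k!}}\lesssim r^{n/2}.$$

Place at least $\lfloor Q/(2n)\rfloor$ items at each $t=s_j$, and divide $W_j$ equally among them. By (1), $\mathrm{MSE}_1(\mathbf d)\lesssim r^n+C^nn!/Q$. The largest $n$ with $C^nn!\le Qr^n$ satisfies $n\sim\log Q/\log\log Q$, which completes the proof. ∎

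## E. Proof of Theorem 6

We approximate the conditional mean of a polynomial estimator by a polynomial in $a$, $\phi(a)$, and $\Phi(a)$. The following lemma limits cancellation in such expressions.

**Lemma 7.** *For every $D$ and $\sigma$, there is a constant $C$ with the following property. If $n\ge1$ and the $p_{jk}$ are polynomials of degree at most $n$, then*

$$\Big(\mathbb E\Big|\sum_{j+k\le D}p_{jk}(a)\phi(a)^j\Phi(a)^k\Big|^2\Big)^{1/2}\ge e^{-Cn}\max_{j,k}\ \max_{z\in\mathbb C,\,|z|\le\sqrt n}|p_{jk}(z)|.$$

### E.1. Reduction to Lemma 7

Constants in this subsection depend only on $D$ and $\sigma$. The optimal estimator $F$ is an orthogonal projection of $a$, so $\mathbb EF^2\le\sigma^2$. Hence $\mathbb E[F^2\mid a=a_0]\le C$ for some $a_0\in[-1,1]$.

Given $a=a_0$, the $\xi_i$ are independent, with variances at least $\Phi(-B-1)/2\ge Q^{-C}$. Products of distinct standardized responses form an orthonormal basis. In this basis, $F$ has at most $Q^C$ nonzero coefficients, each bounded by a constant. Multiplying out gives

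$$F=\sum_{|I|\le D}f_I\prod_{i\in I}\xi_i,\qquad \sum_I|f_I|\le Q^C.$$

By Jensen's inequality, $\mathrm{MSE}_D\ge\mathbb E(a-M(a))^2$, where $M(a)=\sum_If_I\prod_{i\in I}\Phi(a-d_i)$.

Fourier inversion gives $\sup|\phi^{(k)}|\le\sqrt{k!}$. By Taylor's theorem in $d_i$, there are polynomials $R_i$ of degree at most $n$ such that, for all real $a$,

$$|\Phi(a-d_i)-\Phi(a)-\phi(a)R_i(a)|\le\frac{B^n}{\sqrt{n!}}\le\delta:=\Big(\frac{eB^2}{n}\Big)^{n/2}.$$

Let $\widetilde M=\sum_If_I\prod_{i\in I}(\Phi+\phi R_i)$. If $\delta\le1$, then $|M-\widetilde M|\le2^DQ^C\delta$ on the real line.

The function $z-\widetilde M(z)$ has the form in Lemma 7, with degree bound $Dn$ and $p_{00}(z)=z-f_\emptyset$. The maximum of $|p_{00}|$ on the unit disc is at least one. Consequently, for a constant $C_1$,

$$\sqrt{\mathrm{MSE}_D}\ge e^{-C_1n}-Q^{C_1}\delta.\tag{13}$$

Put $u=eB^{-2}\log Q$, so that $e\le u\le Q$, and take $n=\lceil A\log Q/\log u\rceil$. Since $\log u\le\sqrt u$, we have $n/(eB^2)\ge A\sqrt u/e^2$. Therefore

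$$\delta\le(e^2/A)^{n/2}Q^{-A/4}.$$

For a sufficiently large constant $A$, we have $\delta\le1$, and the right side of (13) is at least $\frac12e^{-C_1n}$. Since $1\le n\le(A+1)\log Q/\log u$, Theorem 6 follows. ∎

### E.2. Proof of Lemma 7

Suppose the lemma fails. Then, for each $m\in\mathbb N$, there is a counterexample with $C=m$ and some degree bound $n=n_m$. Normalize it so that the maximum on the right side equals one. We will turn this sequence into an exact algebraic relation between $\phi$ and $\Phi$, and then show that no such relation exists.

*Step 1: A field of sequences.* Fix a nonprincipal ultrafilter on $\mathbb N$. Each inequality below is asserted for a set of indices $m$ that belongs to this ultrafilter, and we suppress $m$ from the notation. For a sequence $f$ of entire functions, write $|f|_R=\max_{|z|\le R\sqrt n}|f(z)|$.

Call $f$ *moderate* if for every $R$ there is a $C$ with $|f|_R\le e^{Cn}$. Call it *negligible* if $|f|_R\le e^{-Cn}$ for every $R$ and $C$. The moderate sequences form a ring that contains $z$, $\phi$, and $\Phi$. The negligible sequences form an ideal in it. By Cauchy's estimate, both are closed under differentiation.

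We use the following minimum modulus theorem (Levin, 1980, Ch. I, Thm. 11). For each $\varepsilon\in(0,1)$, there is a constant $H_\varepsilon$ such that every entire $g$ with $g(0)=1$ and every $\rho>0$ satisfy

$$\log|g(z)|\ge-H_\varepsilon\log\max_{|w|\le2e\rho}|g(w)|$$

for all $|z|\le\rho$ outside a family of discs whose radii sum to at most $\varepsilon\rho$.

If $f$ is moderate and not negligible, the ultrafilter property gives constants $R_0,C_0$ and points $|z_0|\le R_0\sqrt n$ with $|f(z_0)|\ge e^{-C_0n}$. Apply the theorem to $f(z_0+\cdot)/f(z_0)$ with $\rho=(R+R_0)\sqrt n$. This shows:

> $(\ast)$ For every $R\ge1$, there is a $C$ such that $|f(z)|\ge e^{-Cn}$ for all $|z|\le R\sqrt n$ outside discs whose radii sum to at most $\sqrt n/10$.

In particular, a product of two nonnegligible moderate sequences is nonnegligible. The quotient ring is thus an integral domain. Let $\mathbb F$ be its fraction field, which has characteristic zero and inherits the derivative.

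Let $\mathbb K\subset\mathbb F$ consist of the ratios of moderate sequences of polynomials of degree $O(n)$. This subfield is closed under differentiation. It contains every $p_{jk}$, because polynomials satisfy $|p|_R\le R^{\deg p}|p|_1$ for $R\ge1$.

The sequence $\sum p_{jk}\phi^j\Phi^k$ is negligible. Otherwise, $(\ast)$ would bound its modulus below by $e^{-Cn}$ on a subset of $[0,\sqrt n]$ of length at least $\frac45\sqrt n$. Its Gaussian $L^2$ norm would then be at least $e^{-C'n}$, whereas this norm is less than $e^{-mn}$. By our normalization, some $p_{jk}$ is nonnegligible. Hence $\phi$ and $\Phi$ are algebraically dependent over $\mathbb K$.

*Step 2: Constants.* Every element of $\mathbb F$ with derivative zero is represented by a moderate sequence of complex numbers, and so lies in $\mathbb K$.

To see this, suppose that $f'g-fg'$ is negligible and $g$ is not. By $(\ast)$, we have $|g|\ge e^{-Cn}$ on some circle about the origin with radius in $[\sqrt n,2\sqrt n]$. Let $c$ be the value of $f/g$ at one point of this circle; it is moderate. Integrate $(f/g)'$ along the circle, multiply by $g$, and apply the maximum principle. This gives $|f-cg|_1\le e^{-C'n}$ for every $C'$. By $(\ast)$, the sequence $f-cg$ is negligible.

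*Step 3: Two excluded identities.* We show that

1. $\phi^k\notin\mathbb K$ for every $k\ge1$;
2. no $\zeta\in\mathbb K$ satisfies $\zeta'-z\zeta=1$.

Let $p/\tilde p$ represent a nonzero element of $\mathbb K$. There is a constant $C$ such that, for every fixed $T\ge1$, the two intervals $\pm[T\sqrt n,(T+1)\sqrt n]$ contain points $z_\pm$ with

$$e^{-CTn}\le|p(z_\pm)|,\ |\tilde p(z_\pm)|\le e^{CTn}.\tag{14}$$

Indeed, the upper bounds follow from $|p|_R\le R^{\deg p}|p|_1$. For the lower bounds, $(\ast)$ gives $|p\tilde p|_1\ge e^{-O(n)}$. Bernstein's growth inequality says that a polynomial of degree $L$ that is bounded by one on $[-1,1]$ is bounded by $(2|w|+1)^L$ at each $w\in\mathbb C$. After rescaling, it shows that the maximum of $|p\tilde p|$ on either interval is at least $(4T+7)^{-O(n)}|p\tilde p|_1$. Dividing by the upper bounds gives (14).

For the first claim, suppose that $\phi^k=p/\tilde p$. Since $\phi(z_\pm)\le e^{-T^2n/2}$, a large fixed $T$ gives $|\tilde p\phi^k-p|\ge\frac12e^{-CTn}$ at $z_+$. Thus $\tilde p\phi^k-p$ is not negligible, a contradiction.

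For the second claim, suppose that $\zeta=p/\tilde p$ is a solution. Then $(\Phi-\zeta\phi)'=0$. By Step 2, $\tilde p(\Phi-c)-p\phi$ is negligible for a sequence of numbers $c$. For a large fixed $T$, inequality (14) gives $|\Phi(z_\pm)-c|<1/4$ at both points. This contradicts $\Phi(z_+)-\Phi(z_-)\ge\Phi(1)-\Phi(-1)>1/2$.

*Step 4: Algebraic independence.* Suppose that $\phi$ is algebraic over $\mathbb K$, with minimal relation $\phi^k+\sum_{j<k}c_j\phi^j=0$. Then $c_0\ne0$. Differentiate this relation using $\phi'=-z\phi$, and add $kz$ times the original relation. The result is

$$\sum_{j<k}\big(c_j'+(k-j)zc_j\big)\phi^j=0.$$

By minimality, $c_0'=-kzc_0$. Hence $\phi^k/c_0$ has derivative zero, and Step 2 gives $\phi^k\in\mathbb K$. This contradicts Step 3, so $\phi$ is transcendental over $\mathbb K$.

Next, suppose that $\Phi$ is algebraic over $\mathbb K(\phi)$, with minimal relation $\Phi^k+\sum_{j<k}c_j\Phi^j=0$. Differentiation gives a relation of lower degree, whose coefficient $k\phi+c_{k-1}'$ must vanish. Thus $\phi=U'$ for some $U\in\mathbb K(\phi)$.

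Since $\phi$ is transcendental, we may embed $\mathbb K(\phi)$ in the field of formal Laurent series in $\phi$ and write $U=\sum_j\zeta_j\phi^j$. The derivative extends to this field by

$$\Big(\sum_j\zeta_j\phi^j\Big)'=\sum_j(\zeta_j'-jz\zeta_j)\phi^j.$$

Comparing coefficients of $\phi$ in $U'=\phi$ gives $\zeta_1'-z\zeta_1=1$, which again contradicts Step 3.

Therefore $\phi$ and $\Phi$ are algebraically independent over $\mathbb K$. This contradicts Step 1 and proves the lemma. ∎
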